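# CONTINUOUS RELAXATION AND THE RANGE OF COOPERATION

Claude

*Autonomous unpublished manuscript*

### A Logarithmic Bound for Positive, Symmetric, Error-Tolerant Processes on Lattices

> Error is viewed, therefore, not as an extraneous and misdirected or misdirecting accident, but as an essential part of the process under consideration.
>
> John von Neumann, 1956

## 1. MOTIVATION

Cooperative algorithms rest on the expectation that a local operation, repeated often enough, becomes a global one. Zucker, Leclerc and Mohammed [1] proposed to examine this expectation analytically. They gave conditions under which continuous relaxation labeling [2] reduces to local maxima selection, so that further communication between nodes is irrelevant. Those conditions describe a process whose decisions have already been made. They leave open the question that motivated them: how global can the decisions be? In $k$ iterations a node can hear from nodes at distance $k$. How much of that range can it use?

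We show that it can reliably use a range of only $O(\log k)$. The result holds for the standard arithmetic updating rule with symmetric compatibilities of any order, boundedly many labels, and consistency estimates bounded away from zero. The network may be a lattice of any dimension, or any graph of subexponential growth. The initial certainties are arbitrary, the compatibilities may vary from place to place, and ties are allowed. "Reliably" means that the decision survives all relative errors of a fixed size $\varepsilon>0$ in the updates. The number $\varepsilon$ may be as small as we please.

Under these hypotheses, every reliable decision reached in $k$ iterations can also be reached by applying local maxima selection to an operator with a window of radius $O(\log k)$. Equivalently, a task that requires one bit to travel a distance $R$ takes $e^{\Omega(R)}$ iterations, however the compatibilities are designed. Filling a region and tracing a contour are such tasks. Repeated maxima selection fills a region in time linear in the distance covered, so here the cooperative algorithm is exponentially slower than the one it was meant to improve upon.

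The logarithm is attained. The bound fails if errors are excluded. It also fails without symmetry, since nonsymmetric compatibilities of higher order can reliably simulate any one-dimensional cellular automaton at constant speed.

Earlier theory has concentrated on the limits of relaxation and their stability [3], [4], [5]. The closest results on speed concern learning in potential games. Panageas et al. [6] and Anagnostides et al. [7] construct games in which fictitious play and multiplicative weights need exponential time to approach equilibrium. We use the same source of delay as they do: a rejected label accumulates a deficit, which it must repay before it can return. Their bounds need no errors, but they apply to specially built games. Ours must apply to every design, including designs that hold nodes near ties or arrange for many deficits to expire in quick succession. We know of no earlier sublinear bound on the range of general symmetric relaxation.

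The proof borrows two further ideas. One is the ascent inequality of Baum and Eagon [8], applied to relaxation by Pelillo [4]. The other is a spatially weighted potential, used to limit changes of state in majority dynamics [9], [10], [11] and in graphical potential games [12]. A bound on the number of changes does not itself limit the range, since a front can cross a lattice at unit speed while each node changes once. The main new step is a way of controlling when the changes occur. Our worst-case treatment of errors is in the spirit of [13], and our notion of locality is that of [14].

## 2. BACKGROUND

A network is a finite graph with a set of labels $\Lambda_i$ at each node $i$. A labeling $p$ gives each node a probability vector $p_i$ of certainties over $\Lambda_i$. Relaxation updates it by

$$p_i^{k+1}(\lambda)\ \propto\ p_i^k(\lambda)\,Q_i(\lambda;p^k), \tag{1}$$

where $\propto$ indicates normalization over $\lambda$. The usual consistency estimate is

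$$Q_i(\lambda;p)=\sum_{j\in J_i}C_{ij}\sum_{\lambda'\in\Lambda_j}r_{ij}(\lambda,\lambda')\,p_j(\lambda'), \tag{2}$$

where $J_i$ is the set of neighbours of $i$. It is symmetric if $C_{ij}r_{ij}(\lambda,\lambda')=C_{ji}r_{ji}(\lambda',\lambda)$. A positive factor depending only on $i$ cancels in (1), so symmetric $r_{ij}$ with $C_{ij}=1/\#J_i$ are also covered.

We work with a more general form. For each clique $S$, single nodes included, let $r_S\ge0$ be a table of compatibilities on $\prod_{j\in S}\Lambda_j$. Let $s_i\ge0$ be the support that a label at $i$ gives to itself. A *symmetric* estimate is one of the form

$$Q_i(\lambda;p)=s_i\,p_i(\lambda)+\sum_{S\ni i}\frac{\partial F_S}{\partial p_i(\lambda)},\qquad F_S(p)=\sum_{\omega}r_S(\omega)\prod_{j\in S}p_j(\omega_j). \tag{3}$$

The symmetric case of (2) is obtained by using only edges.

An *$\varepsilon$-run* is a sequence of labelings that starts from the given $p^0$ and satisfies

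$$p_i^{k+1}(\lambda)\ \propto\ p_i^k(\lambda)\,Q_i(\lambda;p^k)\exp\big(e_i^k(\lambda)\big),\qquad |e_i^k(\lambda)|\le\varepsilon . \tag{4}$$

The exact process is one such run. Replacing $Q_i$ by $\exp(\eta Q_i)$ in (1) and (4) gives the *exponential rule* with step $\eta$, also known as multiplicative weights.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and logarithms are natural.

## 3. RELIABLE LABELS AND THE LOCALITY THEOREM

We need three definitions.

- An *instance* on a given network consists of the tables $r_S$, the numbers $s_i$ and the initial labeling $p^0$. Zero certainties are allowed.
- Two instances *agree at* $j$ if they have the same $p_j^0$, the same $s_j$, and the same $r_S$ for all $S\ni j$.
- A label is *$\varepsilon$-reliable* at node $i$ and iteration $k$ if it is the unique maximal label of $p_i^k$ in every $\varepsilon$-run.

The conditions of [1] give examples of reliable labels. Suppose that, for the estimate (2), they hold initially with unique maximal labels $m_j$ and with a factor $e^{2\varepsilon}$ to spare. By induction, none of the ratios $p_j(\lambda)/p_j(m_j)$ can increase in an $\varepsilon$-run, so the $m_j$ are reliable at every iteration. The following theorem places no condition on the initial labeling.

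**Locality Theorem.** *Let $0<\varepsilon\le1$, $0<a\le1$ and $q\ge2$. Let $g$ be a positive integer-valued function with $\log g(R)/R\to0$. There are constants $C$ and $M$, depending only on $\varepsilon,a,q,g$, with the following property. Suppose that in a given network*

*(i) every node has between $2$ and $q$ labels, and*

*(ii) every ball of radius $R$ has at most $g(R)$ nodes.*

*Then to each symmetric instance for which*

*(iii) $a\le Q_i(\lambda;p)\le1$ for all $i,\lambda,p$,*

*one can assign an $\varepsilon$-run, called its local run, so that*

*(a) if two instances agree at all nodes within distance $C\log(k+2)$ of a node $o$, then their local runs have the same $p_o^0,\dots,p_o^k$;*

*(b) in a local run, the set of maximal labels at each node changes at most $M$ times.*

*The same holds for the exponential rule with $0<\eta\le 1/(2g(1))$. For fixed $a$, $q$ and polynomial $g$, $\log C$ is bounded by a polynomial in $1/\varepsilon$.*

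The upper bound in (iii) is a normalization. Since the local run is an $\varepsilon$-run, it selects every $\varepsilon$-reliable label. This gives the following.

**Corollary.** *Assume symmetry and (i)–(iii).*

*(a) There is an operator that computes a certainty vector at $o$ from the data within distance $C\log(k+2)$ of $o$, with the following property. Whenever the label chosen at $o$ by $k$ exact iterations is $\varepsilon$-reliable, local maxima selection on this vector gives the same label.*

*(b) If two instances agree within distance $R$ of $o$ and have different $\varepsilon$-reliable labels at $o$ at iteration $k$, then $k>e^{R/C}-2$.*

Part (b) applies whether the image enters through the initial certainties or through the compatibilities. Auxiliary labels and nodes do not help, as long as (i)–(iii) hold with the same constants.

The proof spends the error allowance in three ways. First, it hides very small certainties from the neighbours. Second, it disturbs every node that is still undecided, with the result that each node visibly changes only a bounded number of times. Third, it adjusts the rate at which hidden labels recover, so that after an initial period neighbouring nodes change only at widely separated times.

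## 4. CONSTRUCTION OF THE LOCAL RUN

Put $\Delta=g(1)$. A node has at most $\Delta-1$ neighbours, so we can fix colours $\chi_i\in\{0,\dots,\Delta-1\}$ that differ between neighbours. Fix also an order on each $\Lambda_i$. Let

$$\alpha=\frac{a\varepsilon}{4},\qquad \theta=\frac{a\varepsilon}{24\Delta q},\qquad \sigma=\frac{\varepsilon\theta}{4},\qquad \gamma=\frac{\varepsilon}{16},\qquad D=1+\log\frac2a .$$

### 4.1 States and iterations

Each node keeps a *public* probability vector $P_i$ and private *debts* $z_i(\lambda)\in[0,\infty]$. Together they represent the certainties

$$p_i(\lambda)\ \propto\ P_i(\lambda)\,e^{-z_i(\lambda)}. \tag{5}$$

Call $\lambda$ *major* if $P_i(\lambda)>2\theta$, and *minor* otherwise. The minor labels have total public weight at most $2q\theta\le1/12$, so a major label always exists. We maintain the following invariant:

$$P_i(\lambda)\ge\theta\ \text{ for all }\lambda,\qquad z_i(\lambda)=0\ \text{ for major }\lambda. \tag{6}$$

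Initially, let $P_i(\lambda)=\max\{p_i^0(\lambda)/c,\theta\}$, with the least $c\ge1$ that makes the sum one. Such a $c$ exists because $q\theta<1$. Put $z_i(\lambda)=\log\big(cP_i(\lambda)/p_i^0(\lambda)\big)$. Then (5) and (6) hold.

Nodes consult only public vectors, through the modified estimates

$$\hat Q_i(\lambda)=Q_i(\lambda;P)+\alpha P_i(\lambda)\ \in[a,2].$$

These are always evaluated at the start of the current step. An iteration consists of $\Delta$ nudging steps followed by one updating step. We omit the index $i$ when discussing a single node.

**Nudging steps.** The colours take turns. Each node of the current colour that has at least two major labels takes the first two. It transfers public weight $\sigma$ from the one with smaller $\hat Q$ to the one with larger $\hat Q$, breaking a tie by the fixed order. Debts are unchanged.

**Updating step.** All nodes act simultaneously. A node that was not nudged in this iteration has exactly one major label $m$. For its minor labels define the *drifts*

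$$d(\lambda)=\log\big(\hat Q(\lambda)/\hat Q(m)\big).$$

The node is *quiet* in this iteration if it was not nudged and $z(\lambda)-d(\lambda)\ge-\gamma$ for every minor $\lambda$. Otherwise it is *active*.

A quiet node keeps its public vector. It changes the debt of each minor label to

$$z'(\lambda)=\begin{cases}z(\lambda)-d(\lambda)+4\gamma,& d(\lambda)\le3\gamma,\\[2pt] z(\lambda)-v,& d(\lambda)>3\gamma,\end{cases}\qquad v\in[\,d(\lambda)-2\gamma,\ d(\lambda)-\gamma\,]. \tag{7}$$

The *speed* $v$ will be chosen in Sec. 5. A finite debt rises by at least $\gamma$ in the first case and falls by at least $\gamma$ in the second.

An active node sets

$$P'(\lambda)=\max\Big\{\frac{P(\lambda)e^{-z(\lambda)}\hat Q(\lambda)}{c},\ \min\{P(\lambda),2\theta\}\Big\}, \tag{8}$$

where $c$ is the least number in $[\min\hat Q,\max\hat Q]$ that makes the sum one. Such a number exists by continuity: by (6), $P'\ge P$ at the left endpoint and $P'\le P$ at the right. With $\rho(\lambda)=P'(\lambda)/P(\lambda)$, the new debts are

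$$z'(\lambda)=z(\lambda)+\log\rho(\lambda)-\log\big(\hat Q(\lambda)/c\big). \tag{9}$$

Thus $P'e^{-z'}=Pe^{-z}\hat Q/c$. A public vector can change only during an iteration in which its node is active.

### 4.2 The construction is an $\varepsilon$-run

**Lemma 1.** *For any choice of speeds, debts stay nonnegative, (6) is preserved, and (5) defines an $\varepsilon$-run. In (8), $\rho(\lambda)$ lies between $1$ and $\hat Q(\lambda)/c$. A finite debt changes by at most $D$ per iteration.*

*Proof.* A nudge preserves (6), because it involves only major labels and $\sigma\le\theta$. The test for quietness makes (7) nonnegative. In (8) we have $P'\ge\theta$, and $z'\ge0$ because $P'$ is at least the first term of the maximum. If $P'(\lambda)>2\theta$, that term attains the maximum, and $z'(\lambda)=0$.

If $\rho(\lambda)>1$, the first term again attains the maximum, so $\rho(\lambda)\le\hat Q(\lambda)/c$. If $\rho(\lambda)<1$, the label was major and had no debt, so $\rho(\lambda)\ge\hat Q(\lambda)/c$. Both $|d(\lambda)|$ and $|\log(\hat Q(\lambda)/c)|$ are at most $\log(2/a)$. The bound on the change of debt now follows from (7) and (9).

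Over one iteration, $P(\lambda)e^{-z(\lambda)}$ is multiplied by a factor independent of $\lambda$ and by three other factors:

- the factor from a nudge, which lies within $\sigma/(2\theta)=\varepsilon/8$ of one, so its logarithm has modulus at most $\varepsilon/4$;
- a factor $e^{-u}$ from (7), with $0\le u\le4\gamma=\varepsilon/4$, where $u=0$ for major labels and active nodes;
- the estimate $\hat Q(\lambda)$ of the updating step.

By (5) and (6), $\|p_j^k-P_j\|\le4q\theta$ at the start of the iteration. After the nudges this distance is at most $6q\theta$. The function $Q_i(\lambda;\cdot)$ takes values in $[0,1]$ and is affine in each of the at most $\Delta$ vectors on which it depends. Hence

$$|\hat Q_i(\lambda)-Q_i(\lambda;p^k)|\le\alpha+6\Delta q\theta=a\varepsilon/2 .$$

Both estimates are at least $a$, so their logarithms differ by at most $\varepsilon/2$. The three errors add up to at most $\varepsilon$. ∎

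### 4.3 Each node is seldom active

Put

$$\beta=\frac{\alpha\sigma^2}{512},\qquad \kappa=\frac{\beta}{2D},\qquad W=\sum_{R\ge0}\frac{g(R)}{(1+\kappa)^R},\qquad M=\Big\lceil\frac{4W}{\beta}\Big\rceil .$$

The sum is finite because $g$ is subexponential.

**Lemma 2.** *For any choice of speeds, each node is active in at most $M$ iterations.*

*Proof.* Fix a node $o$. Let $w_i=(1+\kappa)^{-\operatorname{dist}(o,i)}$ and $w_S=\max_{i\in S}w_i$. Then $w_i\le w_S\le(1+\kappa)w_i$ for $i\in S$. Define

$$\Phi(P)=\sum_S w_SF_S(P)+\frac12\sum_i w_i(s_i+\alpha)\sum_\lambda P_i(\lambda)^2 .$$

By (iii), $s_i\le1$ and $\sum_{S\ni i}F_S\le\sum_\lambda P_i(\lambda)Q_i(\lambda;P)\le1$. Therefore $0\le\Phi\le2W$. By (3),

$$\frac{\partial\Phi}{\partial P_i(\lambda)}=w_i\big(\hat Q_i(\lambda)+\xi_i(\lambda)\big),\qquad 0\le\xi_i(\lambda)\le\kappa . \tag{10}$$

We show that each iteration increases $\Phi$ by at least $(\beta/2)\sum_{i\text{ active}}w_i$. Since $w_o=1$, this proves the lemma.

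*Nudges.* No clique contains two nodes of one colour, so the effects of simultaneous nudges add. By (10) and the choice of direction, the linear term of a nudge at $i$ is at least $-w_i\kappa\sigma$. Its quadratic term is at least $w_i\alpha\sigma^2$, and there are no other terms.

*Updates.* The polynomial $\Phi$ has nonnegative coefficients. Apply $y\ge1+\log y$ to the ratio of the new to the old value of each monomial. This gives

$$\Phi(P')-\Phi(P)\ \ge\ \sum_{i,\lambda}P_i(\lambda)\frac{\partial\Phi}{\partial P_i(\lambda)}\log\rho_i(\lambda),$$

where $\rho_i=1$ at quiet nodes. At an active node, Lemma 1 gives $\hat Q\log\rho\ge c\rho\log\rho$ and $|\log\rho|\le D$. Also $c\ge a$. By Pinsker's inequality, $\sum P'\log(P'/P)\ge\frac12\|P'-P\|^2$. The contribution of an active node is therefore at least

$$w_i\Big(\frac a2\|P_i'-P_i\|^2-\kappa D\Big). \tag{11}$$

A nudged node thus contributes, in all, at least $w_i(\alpha\sigma^2-\kappa\sigma-\kappa D)\ge w_i\beta/2$.

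Now consider an active node that was not nudged. Its major label $m$ has $P(m)\ge11/12$, and some minor $\lambda$ has $d(\lambda)-z(\lambda)>\gamma$. If $P'(m)=2\theta$, then $\|P'-P\|\ge1/2$. Otherwise $\rho(m)=\hat Q(m)/c$, and (8) gives

$$\rho(\lambda)/\rho(m)\ \ge\ e^{d(\lambda)-z(\lambda)}>1+\gamma .$$

One of $\rho(\lambda),\rho(m)$ then differs from one by at least $\gamma/4$. In both cases $\|P'-P\|\ge\theta\gamma/4=\sigma/16$. So (11) is at least $w_i(a\sigma^2/512-\beta/2)\ge w_i\beta/2$. ∎

## 5. PROOF OF THE LOCALITY THEOREM

### 5.1 Choosing the speeds

We would like each debt to run out at a time reserved for the colour of its node. A node cannot ensure this, because a neighbour may change the drift at the last moment. We therefore reserve times on every scale and let the node aim afresh on each one. By Lemma 2, its aim can be spoiled on only boundedly many scales.

Put

$$B=\Delta M,\qquad H=\frac{3(B+1)q}{\gamma},\qquad K=\frac{6H\Delta D^2}{\gamma}.$$

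For an integer $\ell\ge1$, the *targets* of node $i$ on scale $\ell$ are the points of

$$T_i^\ell=3HK^\ell\,(\chi_i+\Delta\mathbb Z).$$

Consecutive targets are $3H\Delta K^\ell$ apart. Targets of neighbouring nodes on the same scale are at least $3HK^\ell$ apart.

Suppose that the second case of (7) applies in iteration $k$ to a debt $z$. If $K^\ell\le z<K^{\ell+1}$ for some $\ell\ge1$, and some permitted speed satisfies

$$k+z/v\ \in\ T_i^\ell, \tag{12}$$

take the largest such speed. In all other cases take $v=d(\lambda)-\gamma$. This completes the definition of the local run. There is no circularity, since $M$ does not depend on the speeds.

**Lemma 3.** *Suppose that node $i$ is active in iteration $t$, and that $HK^{L+1}\le t$ for an integer $L\ge1$. Then, for all but at most $2B$ of the scales $\ell=1,\dots,L$, the time $t$ is within $HK^\ell$ of $T_i^\ell$.*

*Proof.* Call an iteration *calm* if $i$ and all its neighbours are quiet in it. At most $B$ iterations are not calm, so the calm ones form at most $B+1$ intervals. Throughout such an interval, the major label of $i$ and all its drifts are constant.

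Let $Z_k$ be the second smallest debt at $i$ at the start of iteration $k$, counted with multiplicity. When there is a single major label, $Z_k$ is the smallest debt of a minor label. Since $i$ is active in iteration $t$, it either has two major labels or fails the test for quietness. In both cases $Z_t\le D$. Debts never pass between finite and infinite values, so $Z_k$ is always finite. By Lemma 1, $|Z_{k+1}-Z_k|\le D$.

Within a calm interval, each finite minor debt moves monotonically in steps of at least $\gamma$. Hence, for $y\ge1$,

$$\#\{k:Z_k<y\}\ \le\ B+(B+1)q\,(y/\gamma+1)\ \le\ Hy. \tag{13}$$

For $1\le\ell\le L+1$, let $k_\ell$ be the last $k\le t$ with $Z_k\ge K^\ell$. It exists by (13), because $t+1>HK^\ell$. By (13) again, and since $Z_t<K$,

$$0<t-k_\ell\le HK^\ell . \tag{14}$$

Moreover $Z_{k_\ell}<K^\ell+D\le K^{\ell+1}$, so $k_{L+1}<\dots<k_1$. An iteration therefore belongs to at most two of the intervals $[k_{\ell+1},k_\ell]$. All but at most $2B$ of these intervals consist entirely of calm iterations. Fix an $\ell$ for which this is so.

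In iteration $k_\ell$, the debt of some minor label $\lambda$ falls from at least $K^\ell$ to below $K^\ell$. Its drift $d$ therefore exceeds $3\gamma$, and its debt decreases throughout the interval. The debt is at least $K^{\ell+1}$ at $k_{\ell+1}$ and is below $K^\ell+D$ at $k_\ell$.

Consider the first iteration $k$ of the interval at which this debt $z$ is below $K^{\ell+1}$. Then $z\ge K^{\ell+1}-D\ge K^{\ell+1}/2$. As $v$ ranges over the permitted speeds, $k+z/v$ covers a closed interval of length

$$\frac{z\gamma}{(d-2\gamma)(d-\gamma)}\ \ge\ \frac{\gamma K^{\ell+1}}{2D^2}=3H\Delta K^\ell .$$

So (12) has a solution. Because the drift is constant and

$$(k+1)+(z-v)/v=k+z/v,$$

it continues to have a solution in every iteration up to and including $k_\ell$.

In iteration $k_\ell$ we have $z/v\le2K^\ell/\gamma\le HK^\ell$. Thus $[k_\ell,\,k_\ell+HK^\ell]$ contains a point of $T_i^\ell$. By (14) it also contains $t$. ∎

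The targets depend on the network but not on the instance. This allows us to compare different runs. Put

$$t_0=HK^{4B+2},\qquad \delta=K^{-4B-2}.$$

**Lemma 4.** *Let $i$ and $j$ be neighbours. Suppose that $i$ is active in iteration $t$ of the local run of one instance, and that $j$ is active in iteration $t'$ of the local run of the same or another instance. If $t_0\le t\le t'$, then $t'\ge(1+\delta)t$.*

*Proof.* Let $L$ be the largest integer with $HK^{L+1}\le t$. Then $L\ge4B+1$. Among the $4B+1$ scales $L-4B,\dots,L$, there is a scale $\ell$ on which the conclusion of Lemma 3 holds for both nodes. Their targets on this scale are at least $3HK^\ell$ apart. Hence

$$t'-t\ \ge\ HK^\ell\ \ge\ HK^{L-4B}=\delta HK^{L+2}>\delta t. \qquad ∎$$

### 5.2 Tracing a disagreement

We now prove conclusion (a). Take two instances that agree within distance $R\ge1$ of $o$, and suppose that their local runs have different $p_o^k$. Number the steps consecutively, $\Delta+1$ to an iteration.

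The history of a node up to the end of a step is determined by its own data and by the history of its neighbours' public vectors before that step. So if the instances agree at a node and its state differs after some step, then the public vector of a neighbour differed before that step. Within distance $R$ of $o$, the initial public vectors agree.

Starting at $o$ and applying this observation repeatedly, we obtain a walk $o,i_1,\dots,i_R$ and steps

$$n_1>n_2>\dots>n_R,$$

all in iterations before $k$. Here $n_h$ is the first step after which $P_{i_h}$ differs between the two runs. In step $n_h$ this vector must have changed in at least one run. Therefore, in that run, $i_h$ is active in the iteration $t_h$ containing $n_h$.

At most $(\Delta+1)(t_0+1)$ of these steps lie in iterations before $t_0$. Whenever $t_{h+1}\ge t_0$, Lemma 4 gives $t_h\ge(1+\delta)t_{h+1}$. Consequently

$$R\ \le\ (\Delta+1)(t_0+1)+1+\frac{\log k}{\log(1+\delta)} .$$

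Choose $C$ so that $\lfloor C\log(k+2)\rfloor$ exceeds the right side for every $k\ge1$. This proves (a).

A node that is quiet in an iteration gives the same label a certainty of at least $11/12$ both before and after it. Thus (b) follows from Lemma 2.

If $g$ is polynomial, then $W$, $B$ and $K$ are bounded by polynomials in $1/\varepsilon$. We may take $\log C=O(B\log K)$, which gives the stated bound on $C$.

### 5.3 The exponential rule

Replace $\hat Q$ by $\exp(\eta\hat Q)$ throughout the updating step, and keep the same constants and the same $\Phi$. Logarithmic ratios of the new estimates are at most $2\eta\le1$, so Lemma 1 holds as before. Only (11) needs a new proof.

Write $h_i=P_i'-P_i$. The Hessian of $\Phi$ has positive semidefinite diagonal blocks. By (iii), its entries between neighbours $i$ and $j$ lie in $[0,\,2\min(w_i,w_j)]$. Its other blocks vanish. The second-order Taylor remainder is therefore at least $-\Delta\sum_iw_i\|h_i\|^2$.

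At an active node, $\sum_\lambda h(\lambda)=0$, and $\rho$ lies between $1$ and $e^{\eta\hat Q}/c$. Using Pinsker's inequality in both directions,

$$\sum_\lambda h\,\hat Q=\frac1\eta\sum_\lambda h\log\frac{e^{\eta\hat Q}}{c}\ \ge\ \frac1\eta\sum_\lambda h\log\rho\ \ge\ \frac{\|h\|^2}{\eta}\ \ge\ 2\Delta\|h\|^2 .$$

By (10), the node contributes at least $w_i(\Delta\|h_i\|^2-\kappa)$, which is no less than (11). The rest of the argument is unchanged. This completes the proof of the theorem. ∎

## 6. SHARPNESS AND THE ROLE OF THE HYPOTHESES

### 6.1 The logarithm is attained

In the region filling problem, some nodes are *seeds*, some are *walls*, and the rest are *free*. A free node should receive label $1$ if a path avoiding the walls joins it to a seed, and label $0$ otherwise.

**Proposition 1.** *Let $0<\varepsilon\le1/5$ and $A=1+\log(16\Delta/\varepsilon)$. There is a symmetric process, with unary and pairwise tables and $a=1/(16\Delta)$, for which the following holds. At a free node joined to a seed by a path of length $R$ avoiding the walls, label $1$ is $\varepsilon$-reliable at all iterations*

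$$k\ \ge\ \frac{A}{5\varepsilon}\,e^{5\varepsilon R}.$$

*At a free node joined to no seed, label $0$ is always $\varepsilon$-reliable.*

*Proof.* Up to the common factor $1/(16\Delta)$, take

$$Q_i(1)=1+16\sum_{j\in J_i}p_j(1),\qquad Q_i(0)=e^{3\varepsilon}.$$

Let $p_i^0(1)$ be $1$ at seeds, $0$ at walls and $\varepsilon/(16\Delta)$ at free nodes. Seeds and walls never change. In an $\varepsilon$-run, each iteration multiplies the odds $p_i(1)/p_i(0)$ at a free node by a factor that is

- at most $(1+\varepsilon)e^{-\varepsilon}\le1$, if every neighbour has $p_j(1)\le\varepsilon/(16\Delta)$;
- at least $9e^{-5\varepsilon}>e$, if some neighbour has $p_j(1)\ge1/2$;
- at least $e^{-5\varepsilon}$ in all cases.

The first bound proves the claim about label $0$, by induction on the iteration.

Suppose that a neighbour of $i$ has $p_j(1)>1/2$ from iteration $T$ on. For $k\ge T$, the log odds at $i$ exceed $1-A-5\varepsilon T+(k-T)$. They are therefore positive from some iteration $T'\le(1+5\varepsilon)T+A$ on. Iterating along the path, with $T=0$ at the seed, gives the stated bound. ∎

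Apply the Corollary to a long path with and without a seed at its far end. It shows that, for $a=1/48$, the radius in the Locality Theorem cannot be $o(\log k)$, and that $C\ge1/(5\varepsilon)$.

For comparison, start the free nodes at label $0$ and let each repeatedly select the label with the larger $Q_i$, evaluated at its neighbours' current selections. This tolerates the same errors and reaches distance $R$ in $R$ rounds.

### 6.2 Errors cannot be excluded

On a path with nodes $0,1,\dots,n$ and two labels, take

$$Q_i(\lambda;p)=\tfrac13\Big(1+\sum_{j\in J_i}p_j(\lambda)\Big).$$

Start every node at $(1/2,1/2)$, except node $0$, which favours one label. By induction, in the exact process no node ever favours the other label, and node $k$ strictly favours the first from iteration $k$ on. So the bound fails for $\varepsilon=0$.

### 6.3 Symmetry cannot be dropped

**Proposition 2.** *Let a nearest-neighbour cellular automaton with finitely many states be given. On a ring of at least three cells, there is a relaxation process with two labels per node and a bounded number of nodes per cell, in which the maximal labels at iteration $2n$ encode step $n$ of the automaton in every $\frac18$-run. Each $Q_i$ is multilinear, with nonnegative coefficients, in the certainties of the other nodes in its own and the two adjacent cells. Condition (iii) holds with $a$ independent of the length of the ring.*

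*Proof.* Give each cell a state of the automaton and a phase $\tau=\pm1$. The phase is common to all cells, starts at $+1$, and changes sign in every iteration. States are kept when $\tau=+1$ and updated when $\tau=-1$.

Encode the pairs (state, phase) by words in $\{\pm1\}^N$ at mutual Hamming distance at least $7$, with $N$ even. Each cell has $N$ nodes with labels $\pm1$, matched in pairs $i\leftrightarrow i^*$. A *pattern* $b$ is an assignment of code words with a common phase $\tau(b)$ to three consecutive cells. For $i$ in the middle cell, it determines the next bit $b_i'$.

For a large constant $E$, put

$$Q_i(\lambda;p)=e^{-4E}+\sum_b \exp\Big(\frac{\lambda E}{2}\big(b_i'-b_i-\tau(b)\,b_{i^*}\big)\Big)\;p_{i^*}\big(\tau(b)\lambda\big)\prod_{j\ne i,i^*}p_j(b_j),$$

where the product runs over the three cells. Division by a constant gives (iii).

Let $b^k$ be the intended configuration at iteration $k$, and let $\tau_k$ be its phase. Write

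$$x_i^k=\log\frac{p_i^k(+1)}{p_i^k(-1)}=Eb_i^k+y_i^k,$$

and start with $y^0=0$. We claim that $|y_i^k|\le1$ always.

Assume this up to iteration $k$. The term of $Q_i$ belonging to the intended pattern is at least a constant times $e^{-5E/2}$. Any other pattern differs from it in at least five factors of the product, so its term is $O(e^{-7E/2})$. Hence

$$\log\frac{Q_i(+1)}{Q_i(-1)}=E\big(b_i^{k+1}-b_i^k-\tau_kb_{i^*}^k\big)+\tau_kx_{i^*}^k+O(e^{-E}).$$

Let $\Pi$ be the matrix that exchanges $i$ and $i^*$. For $E$ large enough, every $\frac18$-run satisfies

$$y^{k+1}=(I+\tau_k\Pi)\,y^k+f^k,\qquad |f_i^k|\le\tfrac14+O(e^{-E})\le\tfrac13 .$$

The phases alternate, and $(I+\Pi)(I-\Pi)=0$. Thus $y^1=f^0$, and for $k\ge1$

$$y^{k+1}=(I+\tau_k\Pi)f^{k-1}+f^k .$$

Every coordinate is at most $1$ in modulus, which proves the claim. Since $E>1$, the maximal labels are the $b_i^k$. ∎

With the shift automaton, a bit travels $R$ cells reliably in $2R$ iterations. The multiplicative form of (1) therefore does not by itself force the logarithmic bound. Symmetric estimates of the same order do obey it.

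### 6.4 What remains open

Our bound on $C$ is very large, so the theorem gives a law of growth and not a practical window size. The errors in the local run vary with time and depend on the local state. We make no claim about independent random errors or about fixed perturbations of the compatibilities. We also have not settled the range of relaxation for nonsymmetric pairwise estimates, for estimates that can vanish, for networks of exponential growth, or for the other means and norms admitted in [1].
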